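# One Inequality for Three Regimes: A Short Proof of the Structure Theorem for Generative Curation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhu (2024) study how to sample a portfolio of actions so that its best member, judged by an unobserved Gaussian preference, is as good as possible. Their main structural theorem shows that the optimal policy can be balanced, concentrated on endpoints, or space-filling, depending on the covariance kernel. We give a short, self-contained proof of the whole theorem. By the arithmetic–geometric mean inequality, a policy is optimal if every action is an equally good addition to its portfolios. Each regime is an instance of this condition, and every uniqueness claim follows from the equality case. The space-filling density, previously imported from Riesz potential theory, is verified by a trigonometric substitution. We also prove the accompanying local decomposition theorem in three sentences.

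## 1. Introduction

The value of a recommendation depends on what else is on the list. If a decision maker will keep only the best of several actions, a near copy of an existing candidate adds little. Li and Zhu (2024) formalize this in their framework of *generative curation*. A planner draws $m$ actions independently from a policy, and the decision maker ranks them partly by a Gaussian process that the planner cannot see. Their main structural result, Theorem 2 in their paper, identifies the optimal policy when this hidden component dominates. Symmetric kernels lead to balanced policies, smooth kernels to endpoint policies, and rough kernels to an explicit density on the whole interval.

Our question is the following: *Do these three policies need three explanations?*

The original proof uses a different optimization argument for each. Balance comes from concavity and a directional derivative, with strict Schur-concavity supplying uniqueness. Endpoint concentration comes from an extremal property of the expected sample range. The space-filling density comes from the solution of a Riesz energy problem. The last three facts are invoked without proof, and the last contains most of the difficulty.

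We show that one explanation suffices. Draw $m-1$ actions from a policy, and call the policy an *equalizer* if all choices of the remaining action give the same expected value. Equalizers are optimal by a single application of the arithmetic–geometric mean (AM–GM) inequality. All three policies are equalizers, for the kernel itself or for its scaling limit.

The argument simplifies the theory in three ways:

1. **One source of optimality and uniqueness.** The AM–GM inequality and its equality case replace the variational argument, Schur-concavity, the extremal range property, and the uniqueness theorem for Riesz energies.
2. **One limit.** The smooth and rough regimes follow from the same covariance calculation.
3. **An elementary treatment of the space-filling density.** Its equalizer property reduces to the fact that an odd function integrates to zero. We use no potential theory, Fourier analysis, or special-function identity.

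No result of Li and Zhu is used in the proofs.

## 2. Related work

The proof draws on three lines of research.

**Generative Curation.** The model and both theorems are due to Li and Zhu (2024), and we know of no proof other than theirs. Their argument for balanced policies is the closest antecedent of ours. It conditions on the sample path, expresses the expected maximum through a distribution function, and uses symmetry to make marginal contributions constant. Their Corollary 1 records the resulting criterion for uniform policies. We keep these ideas, their elementary width formulas, and their centering of the process in the smooth limit. We add an exact identity for the optimality gap, whose equality case handles all three regimes.

**Equalizer Conditions.** Certifying a measure by the constancy of its potential is classical in potential theory (Frostman 1935). The equivalence theorem of optimal design has a similar form (Kiefer and Wolfowitz 1960). For $m=2$, our gap identity is the familiar formula for one-dimensional energy distance (see Székely and Rizzo 2013), applied to each sample path.

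**Riesz Equilibrium Measures.** The maximizer of $\iint|a-b|^\alpha\,\pi(\mathrm da)\pi(\mathrm db)$ on an interval goes back to Pólya and Szegő (1931). Björck (1956) treats general compact sets, and Clark and Laugesen (2024, Appendix A) collect the formulas.

A standard verification has two parts. The first is a strict definiteness property of the kernel, commonly obtained from its Fourier transform (see, e.g., Frank 2021). The second is an integral identity showing that the potential is constant. For the corresponding identity on balls, Chafaï, Saff, and Womersley (2022) present M. Riesz's proof, which combines an inversion with chord geometry and a trigonometric substitution. They also present a Mellin-transform proof due to Dyda, Kuznetsov, and Kwaśnicki.

Here the AM–GM inequality makes the first part unnecessary, and the second needs no inversion. Our substitution pairs the two ends of a chord, an old device that also underlies Schwarz's interpretation of the Poisson integral and Malmheden's theorem (see Agranovsky, Khavinson, and Shapiro 2009).

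## 3. The Generative Curation Model

This section fixes notation and treats the first of Li and Zhu's two theorems, which requires no Gaussian structure.

### 3.1. Problem setup

A *policy* is a probability measure $\pi$ on a measurable action space $\mathcal A$. It generates a portfolio $A_1,\ldots,A_m$ of independent draws. An action $a$ has desirability $Y(a)+U(a)$, where $Y$ is known and $U$ is a latent measurable process. The planner's objective is

$$
\mathbb E M_m[\pi],\qquad M_m[\pi]=\max_{i\le m}\{Y(A_i)+U(A_i)\}.
$$

### 3.2. Local Decomposition

Write $\mu[\pi]=\mathbb E\,Y(A_1)$ and $\Gamma_m[\pi]=\mathbb E\max_i U(A_i)$. When $Y$ varies little across the portfolio, the objective is close to their sum.

**Theorem 1 (Local decomposition; Li and Zhu).** *Suppose that $\mathbb E\max_i|U(A_i)|<\infty$ and that $\mathbb E\max_i|Y(A_i)-y_0|\le\delta$ for some $y_0$. Then*

$$
\bigl|\mathbb E M_m[\pi]-\mu[\pi]-\Gamma_m[\pi]\bigr|\le2\delta .
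$$

Appendix A gives the proof. The rest of the paper concerns the qualitative term $\Gamma_m$.

## 4. Optimal Policies under Gaussian Preferences

We now take $U=\sigma Z$, with $Z$ as follows.

**Assumption 1 (Gaussian preferences).** *The process $Z$ is centered, Gaussian, jointly measurable, and independent of the sampled actions. Its covariance kernel $\kappa$ is bounded.*

Li and Zhu also assume measurability, and the remark in Appendix B shows that measurability of the kernel alone is enough. Define the *width* of a portfolio and the *value* of a policy by

$$
w(a_1,\ldots,a_m)=\mathbb E\max_i Z(a_i),\qquad F(\pi)=\mathbb E\,w(A_1,\ldots,A_m).
$$

Thus $\Gamma_m=\sigma F$. We call a policy *optimal* if it maximizes $F$.

### 4.1. Kernel Regimes

Two parts of the theorem concern long length scales. There $\mathcal A=[-q,q]$ with $q>0$, and the covariance kernels are

$$
\kappa_h(a,b)=\varphi\Bigl(\frac{a-b}{h}\Bigr),\qquad
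\varphi(t)=1-c|t|^{2\alpha}+o(|t|^{2\alpha})\quad\text{as }t\to0, \tag{1}
$$

where $\varphi(0)=1$, $c>0$, and $0<\alpha\le1$. Let $F_h$ be the corresponding value function. A family $(\pi_h)$ is *asymptotically optimal* if $F_h(\pi_h)/\sup F_h\to1$ as $h\to\infty$.

We call $\nu$ *the asymptotically optimal policy* if the asymptotically optimal families are exactly those converging weakly to $\nu$. This asserts both that $\nu$ is asymptotically optimal and that no other fixed policy is.

**Theorem 2 (Kernel regimes; Li and Zhu).**

1. **Balanced policies.** *If a group acts measurably and transitively on $\mathcal A$ and preserves $\kappa$, then any invariant probability measure is optimal. In particular, the uniform policy is optimal for $\kappa(a,b)=\mathbf 1\{a=b\}$ on a finite set. If $g$ partitions $\mathcal A$ into $C$ nonempty categories and*
$$
\kappa(a,b)=\rho+(1-\rho)\mathbf 1\{g(a)=g(b)\},
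$$
*with $\rho<1$ and $m\ge2$, then a policy is optimal if and only if it gives each category mass $1/C$.*

2. **Endpoint policies.** *Let $\mathcal A=[-q,q]$ and $m\ge2$. If $\kappa(a,b)=s(a)s(b)$ with $s$ continuous and nonconstant, then $\pi$ is optimal if and only if*
$$
\pi(\arg\min s)=\pi(\arg\max s)=\tfrac12 .
$$
*Under (1) with $\alpha=1$, the asymptotically optimal policy is $\frac12(\delta_{-q}+\delta_q)$.*

3. **Space-filling policies.** *Let $\mathcal A=[-q,q]$ and $m=2$. Under (1) with $0<\alpha<1$, the asymptotically optimal policy is*
$$
\nu_\alpha(\mathrm da)=\frac{q^\alpha}{B\bigl(\frac12,\frac{1-\alpha}{2}\bigr)}\,(q^2-a^2)^{-(1+\alpha)/2}\,\mathrm da,\qquad |a|<q .
$$

This formulation spells out two conventions that the original statement needs. First, every policy has value zero if $m=1$, $\rho=1$, or $s$ is constant, so the uniqueness claims must exclude these cases. Li and Zhu exclude the first two in their proof.

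Second, if $s$ has several extremizers, the masses $1/2$ belong to the extremal *sets*. For $s(a)=a^2/q^2$, for example, $\frac14\delta_{-q}+\frac12\delta_0+\frac14\delta_q$ is optimal. When the extremizers are unique, Statement 2 gives exactly the original two-point policy.

### 4.2. The Equalizer Principle

For a policy $\nu$, draw $B_1,\ldots,B_m$ independently from $\nu$ and set

$$
V_\nu(a)=\mathbb E\,w(a,B_2,\ldots,B_m).
$$

The policy $\nu$ is an *equalizer* if $V_\nu$ is constant on $\mathcal A$.

**Proposition 1 (Equalizer principle).** *Under Assumption 1, every equalizer $\nu$ is optimal. If $m\ge2$ and $\pi$ is also optimal, then almost every sample path $a\mapsto Z(a)$ has the same distribution under $\pi$ as under $\nu$.*

Appendix B gives the proof. To apply the principle at long length scales, we replace the family (1) by a single kernel.

**Proposition 2 (Scaling limit).** *Under (1), the function*

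$$
\kappa_\infty(a,b)=c\bigl[(a+q)^{2\alpha}+(b+q)^{2\alpha}-|a-b|^{2\alpha}\bigr] \tag{2}
$$

*is a covariance kernel. If it has a unique optimal policy $\nu$, then $\nu$ is the asymptotically optimal policy for $(\kappa_h)$.*

Appendix C gives the proof. The kernel (2) is that of a scaled fractional Brownian motion started at $-q$. For $\alpha=1$ it has rank one, which explains why the two halves of Statement 2 have the same answer. For $\alpha<1$, the equalizer condition is the following classical identity.

**Proposition 3 (Constant potential).** *For $0<\alpha<1$, the integral*

$$
J(x)=\int_{-1}^1|y-x|^\alpha(1-y^2)^{-(1+\alpha)/2}\,\mathrm dy
$$

*does not depend on $x\in[-1,1]$.*

Appendix D proves this identity. Appendix E then proves Theorem 2 by checking that each proposed policy is an equalizer.

## 5. Discussion

The three regimes share one mechanism: the optimal policy leaves the planner indifferent about the last recommendation. Under symmetry, this holds because all actions are interchangeable. For a rank-one kernel, moving away from one extreme gains exactly what moving toward the other loses. For a rough kernel, the gain and loss cancel between the two ends of a chord.

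The method has limits. An equalizer need not exist, and Proposition 1 verifies a candidate without producing one. In particular, like the original theorem, our result identifies the space-filling policy only for $m=2$.

## References

Agranovsky M, Khavinson D, Shapiro HS (2009) Malmheden's theorem revisited. arXiv:0908.1837.

Björck G (1956) Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.* 3:255–269.

Chafaï D, Saff EB, Womersley RS (2022) On the solution of a Riesz equilibrium problem and integral identities for special functions. *J. Math. Anal. Appl.* 515:126367. See Appendices C and D of the updated version, arXiv:2108.00534.

Clark C, Laugesen RS (2024) Riesz capacity: Monotonicity, continuity, diameter and volume. arXiv:2406.10781.

Frank RL (2021) Minimizers for a one-dimensional interaction energy. arXiv:2109.08929.

Frostman O (1935) Potentiel d'équilibre et capacité des ensembles. *Medd. Lunds Univ. Mat. Sem.* 3.

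Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canad. J. Math.* 12:363–366.

Li ML, Zhu S (2024) Balancing optimality and diversity: Human-centered decision making through generative curation. arXiv:2409.11535. Numbering refers to the current version.

Pólya G, Szegő G (1931) Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *J. Reine Angew. Math.* 165:4–49.

Székely GJ, Rizzo ML (2013) Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* 143:1249–1272.

## Appendix A. Proof of Theorem 1

Let $D=\max_i|Y(A_i)-y_0|$. Replacing every $Y(A_i)$ by $Y(A_1)$ changes each desirability, and hence their maximum, by at most $2D$:

$$
\Bigl|M_m[\pi]-Y(A_1)-\max_iU(A_i)\Bigr|\le2D .
$$

All terms are integrable by the hypotheses, and taking expectations gives the claim. ∎

## Appendix B. Proof of Proposition 1

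For any policies $\pi$ and $\nu$, draw $A_i\sim\pi$ and $B_i\sim\nu$ independently, and put

$$
P(t)=\pi\{a:Z(a)\le t\},\qquad Q(t)=\nu\{a:Z(a)\le t\}.
$$

Given $Z$, its maxima over the portfolios $(A_1,\ldots,A_m)$, $(B_1,\ldots,B_m)$, and $(A_1,B_2,\ldots,B_m)$ have distribution functions $P^m$, $Q^m$, and $PQ^{m-1}$. These maxima are integrable because $\kappa$ is bounded. Applying $\mathbb EX=\int_{\mathbb R}(\mathbf 1\{t\ge0\}-\mathbb P\{X\le t\})\,\mathrm dt$ to each gives

$$
m\int V_\nu\,\mathrm d\pi-F(\pi)-(m-1)F(\nu)
=\int_{\mathbb R}\mathbb E\bigl[P^m+(m-1)Q^m-mPQ^{m-1}\bigr]\,\mathrm dt. \tag{3}
$$

The bracket is nonnegative by AM–GM for the $m$ numbers $P^m,Q^m,\ldots,Q^m$. For $m\ge2$, it vanishes only when $P=Q$.

If $V_\nu$ is constant, its value is $\int V_\nu\,\mathrm d\nu=F(\nu)$. The left side of (3) is then $F(\nu)-F(\pi)$, so $\nu$ is optimal. If $m\ge2$ and $\pi$ is also optimal, Tonelli's theorem shows that, almost surely, $P(t)=Q(t)$ for almost every $t$. Right-continuity extends this to every $t$. ∎

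**Remark (Measurability).** Theorem 2 holds for bounded measurable kernels even if $Z$ has no jointly measurable version. For finitely supported policies, (3) involves only a Gaussian vector, so its left side is nonnegative. Apply this to the empirical measures of $n$ independent draws from each of $\pi$ and $\nu$, and take expectations. Tuples that repeat a sample index make up a fraction $O(m^2/n)$ of each average, and $w$ is bounded. Letting $n\to\infty$ shows that the left side of (3) is nonnegative for all $\pi$ and $\nu$. The equality case is used below only for processes that visibly have measurable versions.

## Appendix C. Proof of Proposition 2

By (1),

$$
d_h(a,b):=h^{2\alpha}\bigl(1-\kappa_h(a,b)\bigr)\longrightarrow c|a-b|^{2\alpha}
$$

uniformly on $[-q,q]^2$. Let $Z_h$ be a centered Gaussian process with covariance $\kappa_h$. The process $h^\alpha(Z_h(a)-Z_h(-q))$ has value function $h^\alpha F_h$, since subtracting a common centered variable does not change an expected maximum. Its covariance is

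$$
d_h(a,-q)+d_h(b,-q)-d_h(a,b),
$$

which converges uniformly to $\kappa_\infty$. Hence $\kappa_\infty$ is positive semidefinite. Let $F_\infty$ be its value function.

A portfolio with covariance matrix $K$ has width $\mathbb E\max_i(K^{1/2}\xi)_i$, where $\xi$ is standard normal in $\mathbb R^m$. This is continuous in $K$, hence uniformly continuous on bounded sets of covariance matrices. Therefore $F_\infty$ is weakly continuous, and

$$
\sup_\pi\bigl|h^\alpha F_h(\pi)-F_\infty(\pi)\bigr|\longrightarrow0. \tag{4}
$$

All point masses have value zero, so a unique maximizer $\nu$ has $F_\infty(\nu)>0$. By (4), a family $(\pi_h)$ is asymptotically optimal exactly when $F_\infty(\pi_h)\to F_\infty(\nu)$. The policies on $[-q,q]$ form a weakly compact set and $\nu$ is the only maximizer, so this is equivalent to $\pi_h\to\nu$ weakly. ∎

## Appendix D. Proof of Proposition 3

In this appendix, $\pi$ denotes the number. Since $J$ is continuous, we may assume $|x|<1$. Setting $y=\sin\theta$ gives

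$$
J(x)=\int_{-\pi/2}^{\pi/2}\Bigl|\frac{\sin\theta-x}{\cos\theta}\Bigr|^\alpha\,\mathrm d\theta .
$$

Now substitute $\theta=\beta+\arcsin(x\cos\beta)$. This map fixes $\pm\pi/2$, and its derivative

$$
\frac{\mathrm d\theta}{\mathrm d\beta}=1-r(\beta),\qquad r(\beta)=\frac{x\sin\beta}{\sqrt{1-x^2\cos^2\beta}},
$$

is positive because $|x|<1$ implies $|r|<1$. Expanding $\sin(\theta-\beta)=x\cos\beta$ gives $(\sin\theta-x)/\cos\theta=\tan\beta$. Since $r$ is odd and $|\tan\beta|^\alpha$ is even and integrable,

$$
J(x)=\int_{-\pi/2}^{\pi/2}|\tan\beta|^\alpha\bigl(1-r(\beta)\bigr)\,\mathrm d\beta
=\int_{-\pi/2}^{\pi/2}|\tan\beta|^\alpha\,\mathrm d\beta .
$$

The right side does not involve $x$. ∎

Geometrically, $\beta$ is the direction from $(x,0)$ to the point $(\sin\theta,\cos\theta)$ of the unit circle, measured from the vertical. The cancellation expresses the fact that the angle between two intersecting chords is the average of the arcs they cut off.

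## Appendix E. Proof of Theorem 2

Throughout, $G$ is a standard normal variable.

**Balanced policies.** Let $\nu$ be invariant and let $\gamma$ be a group element. Invariance of $\nu$ and then of $\kappa$ gives

$$
V_\nu(\gamma a)=\mathbb E\,w(\gamma a,\gamma B_2,\ldots,\gamma B_m)=V_\nu(a).
$$

By transitivity, $\nu$ is an equalizer, so it is optimal by Proposition 1. The white-noise claim is the case of the permutation group.

For the categorical kernel, $F$ depends only on the category masses, so we may take $\mathcal A=\{1,\ldots,C\}$. By permutation symmetry, the uniform policy is an equalizer. The values $Z(1),\ldots,Z(C)$ are almost surely distinct, since their differences have variance $2(1-\rho)>0$. The distribution of such a path determines the masses, so Proposition 1 gives uniqueness.

**Endpoint policies.** Take $Z(a)=s(a)G$. Splitting on the sign of $G$ gives

$$
w(a_1,\ldots,a_m)=\tfrac12\mathbb E|G|\,\bigl(\max_is(a_i)-\min_is(a_i)\bigr).
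$$

Let $s$ attain its minimum $s_-$ at $a_-$ and its maximum $s_+$ at $a_+$, and put $\nu=\frac12(\delta_{a_-}+\delta_{a_+})$. The range of $s$ over $(a,B_2,\ldots,B_m)$ is

- $s(a)-s_-$ if $B_2,\ldots,B_m$ all equal $a_-$;
- $s_+-s(a)$ if they all equal $a_+$;
- $s_+-s_-$ otherwise.

The first two events are equally likely, so $s(a)$ cancels in expectation and $\nu$ is an equalizer. Since $G\ne0$ almost surely, Proposition 1 forces $s$ to have law $\frac12(\delta_{s_-}+\delta_{s_+})$ under every optimal policy. Conversely, $F$ depends only on that law.

For $\alpha=1$, the kernel (2) is $2c(a+q)(b+q)$. This is the preceding case with $s(a)=\sqrt{2c}\,(a+q)$, whose unique optimal policy is $\frac12(\delta_{-q}+\delta_q)$. Proposition 2 gives the asymptotic claim.

**Space-filling policies.** Let $Z$ have covariance (2), so that

$$
\mathbb E\bigl(Z(a)-Z(b)\bigr)^2=2c|a-b|^{2\alpha},\qquad \mathbb E\,Z(a)^2=2c(a+q)^{2\alpha}.
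$$

By Kolmogorov's continuity criterion, a centered Gaussian process on an interval has a continuous version if its increment variances are at most a constant times a positive power of $|a-b|$. Thus Assumption 1 holds.

For $m=2$, the width $w(a,b)=\frac12\mathbb E|Z(a)-Z(b)|$ is a constant multiple of $|a-b|^\alpha$. Hence $V_{\nu_\alpha}(a)$ is a constant multiple of $J(a/q)$. By Proposition 3, $\nu_\alpha$ is an equalizer, and so it is optimal for $\kappa_\infty$.

Suppose $\pi$ is also optimal, and let $A\sim\pi$ and $B\sim\nu_\alpha$ be independent of $Z$. By Proposition 1, $Z(A)$ and $Z(B)$ have the same law. For every integer $k\ge1$,

$$
\mathbb E\,Z(A)^{2k}=(2c)^k\,\mathbb E\,G^{2k}\;\mathbb E\,(A+q)^{2\alpha k},
$$

and likewise for $B$. The bounded variables $(A+q)^{2\alpha}$ and $(B+q)^{2\alpha}$ therefore have the same moments, hence the same law. Thus $\pi=\nu_\alpha$, and Proposition 2 completes the proof. ∎
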